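# Matrix-Valued Sensing under Gaussian Predictive Compression: Regret Floor, Excess Rate, and Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

How good a measurement can be chosen from a representation that is almost optimal for prediction? Recent work bounds the sensing regret when a scalar context receives no predictive rate. We treat a matrix-valued context on both sides of its activation threshold. The context is a $d\times d$ matrix from the Gaussian orthogonal ensemble (GOE), predictive loss is coordinate-weighted squared error, and rate is mutual information. An action is a unit vector, and its log-Fisher information is the associated quadratic form, up to a constant. We determine the excess rate for every regret level $\delta\in(0,2)$, over all encoders, up to $o(d)$.

Above activation, the predictive optimum leaves a fraction $t<1$ of the context variance unexplained, and there is a third-order transition at $\delta=t$. Smaller regret costs order $d$ nats, whereas larger regret costs $o(1)$ nats in total. Yet exactly optimal encoders have limiting regret $2-2\sqrt{1-t}>t$, and improving on this by a constant through an appended message costs order $d$ nats. Stability of sensing regret at the predictive boundary therefore has no dimension-uniform extension above activation.

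## 1 Introduction

An agent that compresses its history for prediction may later need the same representation to choose a measurement. The authors of (2) quantify this conflict by the *epistemic excess rate*: the rate beyond the predictive rate–distortion function that a sensing requirement imposes. In their weighted Gaussian model, the context is not encoded when its weight $\lambda$ is below a threshold $\lambda^\star$. In that regime they prove stability. Spending $\epsilon$ extra nats lowers the regret of a binary sensing decision by only $O(\sqrt\epsilon)$ (Proposition 14).

Their stability constant vanishes at $\lambda^\star$, and their Appendix H leaves matrix-valued contexts open. We ask how far such a regret bound can be extended in these two directions.

We take $d(d+1)/2$ copies of their source, keep their weighted squared-error loss, and assemble the contexts into a GOE matrix. The best measurement direction is its top eigenvector. A blind choice has regret $2+o(1)$.

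Suppose $\lambda>\lambda^\star$ and put $t=\lambda^\star/\lambda$. Let $\mathrm{Reg}_d(\epsilon)$ be the least regret among predictively adequate representations within $\epsilon$ nats of the minimum rate. We prove

$$\boxed{\lim_{d\to\infty}\lim_{\epsilon\downarrow0}\mathrm{Reg}_d(\epsilon)=2-2\sqrt{1-t}\quad>\quad t=\lim_{\epsilon\downarrow0}\lim_{d\to\infty}\mathrm{Reg}_d(\epsilon).}$$

Near-optimal compression thus still forces regret, but strictly less than exactly optimal compression does. We also find the leading-order price of every regret below $t$, and the corresponding formula for $\lambda\le\lambda^\star$.

The gain comes from a reconstruction with an outlier eigenvalue that the source does not have. The outlier marks a good direction, and the reconstruction error conceals it in the source distribution. A Schur-complement converse shows that no other encoder improves on the resulting threshold.

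The closest earlier results describe a good direction with no reconstruction requirement (9; 19), or show that naming the largest coordinate is an efficient Gaussian source code (16). Here a decision worth order $d$ nats must share a code with a reconstruction worth order $d^2$ nats.

## 2 Setup: Matrix Context and Measurement Directions

Let $n=d(d+1)/2$, and let $B_1,\dots,B_n$ be a Frobenius-orthonormal basis of the real symmetric $d\times d$ matrices. The history is $H=(U,V)$, with independent $U\sim\mathcal N(0,\sigma_U^2I_n)$ and $V\sim\mathcal N(0,I_n)$. Put

$$W=\sqrt{2/d}\,\sum_iV_iB_i,\qquad \|V\|^2=\tfrac d2\|W\|_F^2.$$

We identify vectors with symmetric matrices through this map. The matrix $W$ has the GOE law $\gamma$, with off-diagonal variance $1/d$. We write $\ell(\cdot)$ for the largest eigenvalue.

An action is a unit vector $x\in\mathbb R^d$. It produces $U$ in Gaussian noise, together with the measurement

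$$Y_E=\Theta+\sigma_0e^{-x^\top Wx/2}N_E.$$

Here the Gaussian target $\Theta$ and the standard normal noise $N_E$ are independent of each other and of $H$. The log-Fisher information about $\Theta$ is $x^\top Wx-\log\sigma_0^2$. The predictive variance of $Y_E$ determines it, so the model is Type-II in the sense of (2).

For a stochastic representation $Z$ of $H$, let $\hat U,\hat V,\hat W$ be the conditional means given $Z$. Its predictive distortion and log-Fisher regret are

$$D_P^*(Z)=\tfrac1n\,\mathbb E\big[\|U-\hat U\|^2+\lambda\|V-\hat V\|^2\big],$$

$$\mathrm{Reg}(Z)=\min_{x(\cdot)}\mathbb E\big[\ell(W)-x(Z)^\top Wx(Z)\big]=\mathbb E\ell(W)-\mathbb E\ell(\hat W).$$

Throughout, $0<D<\sigma_U^2$ and $\lambda\ge0$ are fixed as $d$ grows. Call $Z$ *feasible* if $D_P^*(Z)\le D$. Information is measured in nats and is not divided by the dimension.

## 3 Predictive Allocation and Excess Rate

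Let $R_P$ be the least $I(H;Z)$ over feasible $Z$. Define

$$\Delta R_E(\delta)=\inf\{I(H;Z):Z\text{ feasible},\ \mathrm{Reg}(Z)\le\delta\}-R_P,$$

$$\mathrm{Reg}_d(\epsilon)=\inf\{\mathrm{Reg}(Z):Z\text{ feasible},\ I(H;Z)\le R_P+\epsilon\}.$$

Put $\lambda^\star=D/2$ and

$$t=\begin{cases}1,&\lambda\le\lambda^\star,\\ \lambda^\star/\lambda,&\lambda>\lambda^\star,\end{cases}\qquad w=D-\lambda t,\qquad \kappa=1-\frac{\lambda t}{w},\qquad \rho=\sqrt{1-t}.$$

Reverse water-filling (8) assigns error $w$ to each coordinate of $U$ and error $t$ to each coordinate of $V$. Hence $R_P=\frac n2\log\frac{\sigma_U^2}{wt}$. Below activation, $\kappa$ is the stability constant of (2). At and above activation, $\kappa=0$.

For a square-integrable reconstruction $\tilde V=\tilde V(Z)$, define

$$\mathcal K=\mathbb E\,\mathrm{KL}\big(P_{V|Z}\,\|\,\mathcal N(\tilde V,tI_n)\big),\qquad q=\frac{\mathbb E\|V-\tilde V\|^2}{nt}-1.$$

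**Lemma 1** (Rate accounting). *There is $q_0\in(0,\frac12]$, independent of $d$, for which the following hold.*

*(a) If $Z$ is feasible and $\tilde V=\hat V$, then $I(H;Z)-R_P\ge\mathcal K+\frac\kappa2\mathbb E\|\hat V\|^2$.*

*(b) If $Z$ encodes $V$ alone and $|q|\le q_0$, appending an encoding of $U$ gives a feasible representation of rate at most $R_P+\mathcal K-\frac12n\kappa q+\frac12nq^2$.*

*(c) Always, $\mathcal K\ge\frac n2\big(q-\log(1+q)\big)$.*

The proof is in Appendix A.2. Above activation, the lemma charges only for departures of the posterior from a Gaussian of variance $t$. We will exploit the remaining freedom in the law of the reconstruction.

## 4 Regret Floor and Sharp Excess Rate

Define

$$\psi(s)=\frac12\Big[\log\frac1s-(1-s)-\frac{(1-s)^2}{2}\Big]\quad(0<s\le1),\qquad \psi(s)=0\quad(s>1).$$

**Theorem 2** (Excess rate for a measurement direction). *In the model of Section 2, for every fixed $\delta\in(0,2)$,*

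$$\boxed{\lim_{d\to\infty}\frac{\Delta R_E(\delta)}d=\psi\Big(\frac\delta t\Big)+\frac\kappa4(2-\delta)^2.}$$

For $0<s<1$ we have $\psi(s)=\frac12\sum_{j\ge3}(1-s)^j/j>0$. Above activation, the limit is therefore positive exactly when $\delta<t$. It is asymptotic to $(1-\delta/t)^3/6$ as $\delta\uparrow t$.

For the converse, write $W$ in a frame beginning with the selected direction. Since $\ell(W)\approx2$, small regret forces the rest of the first column to be small in a resolvent-weighted norm. A Gaussian posterior of variance $t$ already contributes $t$ to that squared norm, and suppressing this contribution costs $d\,\psi(\delta/t)$.

For achievability, we sample a direction with an explicit spectral profile and then encode the complementary block. Both proofs are in Appendix B.

## 5 Collapse and Instability above Activation

### 5.1 Vanishing excess rate

For $\delta>t$ above activation, Theorem 2 gives only $o(d)$. In fact the total cost tends to zero.

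**Theorem 3** (Asymptotic collapse). *If $\lambda>\lambda^\star$ and $\delta>t$, then $\Delta R_E(\delta)\to0$ as $d\to\infty$.*

The proof rests on the following random-matrix construction.

**Lemma 4** (Hidden outlier). *Let $0<t<1$, $\rho<\theta<1$ and $\eta>0$. There are square-integrable random symmetric matrices $Z_d$ such that*

$$\ell(Z_d)\to\theta+\rho^2/\theta\quad\text{in probability},$$

*and, for an independent GOE matrix $G$ and all large $d$,*

$$\mathrm{TV}\big(\mathrm{Law}(Z_d+\sqrt t\,G),\gamma\big)\le\eta.$$

A rank-one spike of strength $\theta$ creates an outlier in a GOE matrix of scale $\rho$, but not in one of scale $1$. The spike still leaves a trace in the source, because it shifts the short-cycle statistics. We cancel that shift by reweighting the bulk of $Z_d$. As $\theta\uparrow1$, the outlier approaches $2-t$. Appendix C proves the lemma and turns it into an encoder.

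### 5.2 The exact boundary

**Proposition 5** (Optimal and frozen representations). *Let $\lambda>\lambda^\star$ and fix $d$. Then*

$$\lim_{\epsilon\downarrow0}\mathrm{Reg}_d(\epsilon)=\mathrm{Reg}_d(0)=(1-\rho)\,\mathbb E\ell(W).$$

*If $Z_0$ is feasible with $I(H;Z_0)=R_P$, every further message $Z_1$ with $\mathrm{Reg}(Z_0,Z_1)\le\delta$ satisfies*

$$I(H;Z_1\mid Z_0)\ge\frac d{4t}\big[(1-\rho)\mathbb E\ell(W)-\delta\big]_+^2.$$

**Corollary 6** (No dimension-uniform stability). *Let $\lambda>\lambda^\star$. If $\liminf\epsilon_d>0$ and $\epsilon_d=o(d)$, then $\mathrm{Reg}_d(\epsilon_d)\to t$. In particular, for every fixed $\epsilon>0$,*

$$\mathrm{Reg}_d(0)-\mathrm{Reg}_d(\epsilon)\to(1-\rho)^2>0.$$

Both are proved in Appendix D.

For example, take $t=3/4$. Exactly optimal representations have limiting regret $1$. Reaching regret $0.8$ by appending a message costs at least $d/75-o(d)$ nats. Redesigning the encoder reaches it at excess rate $o(1)$.

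## 6 Related Work and Discussion

The excess rate, the weighted source and the constant $\kappa$ come from (2). Lemma 1 is the Shannon lower bound with its remainder retained. For Gaussian sources with two quadratic fidelity criteria, the joint problem reduces to a log-determinant program (15). Regret is not quadratic, so that reduction does not apply.

Dai, Liu and Rider (9) and Santipach and Honig (19) obtain large-system limits for finite-rate direction feedback with Wishart matrices. The case $\lambda=0$ of Theorem 2 is the GOE counterpart. It is the Legendre transform of the known spherical spin-glass free energy (13; 11), and we do not claim it as new. The spectral entropy in Appendix B.2 also appears in large-deviation proofs of sum rules (10). To our knowledge, the joint problem with $t<1$ has not been solved before.

No and Weissman (16) show that the index of the largest coordinate is a first-order optimal low-rate description of a Gaussian vector. Their result is a precedent for a decision sharing its rate with a reconstruction. For eigenvectors, we identify the accuracy at which complete sharing ends, and show that the total overhead vanishes at any coarser accuracy.

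The creation and absorption of outliers are well understood (5; 6). Lemma 4 uses the idea of quiet planting (14), signed cycles (1; 4), the second moment of the spiked model (18), and the $L^2$ argument behind small-subgraph conditioning (12). Our addition is the reweighting that cancels the cycle shifts after noise while keeping the outlier. Chen and Li (7) study the related question of spectral tests after GOE noise under low-degree hypotheses. Reversing an approximately correct backward channel is the principle of the likelihood encoder (20).

**Limitations.** The results concern GOE contexts and weighted squared error, and do not cover the natural-KL loss of (2). Rates are mutual informations rather than one-shot code lengths. Theorem 3 gives no convergence speed or efficient encoder, and it excludes the endpoints $\delta=t$ and $\lambda=\lambda^\star$.

## 7 Conclusion

In this matrix model, the regret caused by near-optimal predictive compression persists after the context becomes active. Its sharp floor is the unexplained variance fraction $t$. Any larger regret is attainable at vanishing excess rate, including levels that no exactly optimal representation attains. Any smaller regret has an explicit cost linear in the dimension.

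## A Preliminaries

### A.1 Random-matrix facts

Write $\langle g\rangle=\frac1{2\pi}\int_{-2}^2g(y)\sqrt{4-y^2}\,dy$. We use two published facts about a GOE matrix $W$.

- **(R1)** Both $\ell(W)$ and the operator norm $\|W\|$ tend to $2$ in every $L^p$ with $p<\infty$. For continuous $g$ of polynomial growth, $d^{-1}\operatorname{tr}g(W)\to\langle g\rangle$ in $L^1$ (3).
- **(R2)** If $\theta>\rho>0$ and $\xi$ is a unit vector independent of $W$, then $\ell(\theta\xi\xi^\top+\rho W)\to\theta+\rho^2/\theta$ in probability (5).

Let $p_r(y)=1-ry+r^2$. For $0\le r<1$, the Chebyshev expansions are

$$1/p_r=\sum_{j\ge0}r^j\mathsf U_j(y/2),\qquad \log p_r=-2\sum_{j\ge1}r^j\mathsf T_j(y/2)/j.$$

The $\mathsf U_j(y/2)$ are orthonormal for $\langle\cdot\rangle$, and $\langle\mathsf T_j(y/2)\rangle=-\frac12\mathbf 1\{j=2\}$ for $j\ge1$. Hence, for $r,\theta\in[0,1)$,

$$\Big\langle\frac1{p_r}\Big\rangle=1,\qquad\Big\langle\frac y{p_r}\Big\rangle=r,\qquad\Big\langle\frac1{p_\theta p_r}\Big\rangle=\frac1{1-\theta r},\qquad\langle\log p_r\rangle=\frac{r^2}2.\tag{A1}$$

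The last identity extends to $r=1$ by monotone convergence, since $p_r/r\downarrow2-y$.

Given a unit vector $x$, complete it measurably to an orthonormal frame. In that frame write

$$W=\begin{pmatrix}a&b^\top\\ b&W'\end{pmatrix},\qquad a=x^\top Wx,\qquad\|V\|^2=\tfrac d2a^2+d\|b\|^2+\|V'\|^2,\tag{A2}$$

where $V'\in\mathbb R^{n-d}$ lists the coordinates of the block $W'$. For fixed $x$, the map $V\mapsto(\sqrt{d/2}\,a,\sqrt d\,b,V')$ is orthogonal.

### A.2 Proof of Lemma 1

We may assume that the rates are finite. Comparing the densities of $\mathcal N(0,I_n)$ and $\mathcal N(\tilde V,tI_n)$ gives

$$\mathcal K=I(V;Z)-\tfrac n2\log\tfrac1t+\tfrac n2q.\tag{A3}$$

The Gaussian rate–distortion bound $I(V;Z)\ge-\frac n2\log\big(t(1+q)\big)$ now proves (c).

Put $v=(1-\kappa)q$. The distortion available per coordinate of $U$ is $D-\lambda t(1+q)=w(1-v)$. By (A3),

$$I(V;Z)+\frac n2\log\frac{\sigma_U^2}{w(1-v)}=R_P+\mathcal K-\frac{n\kappa q}2+\frac n2\big(-v-\log(1-v)\big).\tag{A4}$$

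For (a), independence gives $I(H;Z)\ge I(V;Z)+I(U;Z)$, which is at least the left side of (A4). The last term of (A4) is nonnegative. If $\kappa>0$, then $t=1$ and $nq=-\mathbb E\|\hat V\|^2$. This proves (a).

For (b), choose $q_0\le\frac12$ with $w(1+q_0)\le\sigma_U^2$. An independent Gaussian test channel for $U$ attains the left side of (A4). Finally, $-v-\log(1-v)\le v^2\le q^2$. ∎

## B Proof of Theorem 2

### B.1 Converse

Let $Z$ be feasible with $\mathrm{Reg}(Z)\le\delta$, and take $\tilde V=\hat V$. All error terms below are uniform in $Z$. First,

$$\tfrac\kappa2\mathbb E\|\hat V\|^2=\tfrac{\kappa d}4\mathbb E\|\hat W\|_F^2\ge\tfrac{\kappa d}4\big(\mathbb E\ell(\hat W)\big)^2\ge\tfrac{\kappa d}4(2-\delta)^2-o(d).$$

By Lemma 1(a), it remains to show $\mathcal K\ge d\,\psi(s)-o(d)$ when $s=\delta/t<1$.

Use (A2) with the optimal selector $x(Z)$, so that $\mathbb Ea\ge2-\delta-o(1)$. For $u,\eta>0$, define

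$$g(y)=\frac u{2+2\eta-\min(y,2+\eta)},\qquad A=g(W'),\qquad T=\frac12\log\det(I+A)-\frac d{2t}\,b^\top Ab.$$

Fix $Z$. Under the reference law $\mathcal N(\hat V,tI_n)$, the vector $\sqrt{d/t}\,b$ is independent of $W'$ and has law $\mathcal N(m,I)$ for some $m$. Gaussian integration gives

$$\mathbb E_{\rm ref}[e^T\mid W']=\exp\big(-\tfrac12m^\top A(I+A)^{-1}m\big)\le1.$$

The Donsker–Varadhan inequality therefore yields $\mathcal K\ge\mathbb ET$, where the expectation is under the true law.

*The determinant.* The function $\log(1+g)$ is bounded and increasing. By interlacing, its traces at $W'$ and at $W$ differ by $O(1)$, whatever $x$ is. Thus (R1) gives

$$\mathbb E\log\det(I+A)=d\,\langle\log(1+g)\rangle+o(d).$$

*The quadratic form.* On the event $\ell(W)\le2+\eta$, we have $A=u\big((2+2\eta)I-W'\big)^{-1}$, and $(2+2\eta)I-W$ is positive definite. Its Schur complement is positive, so

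$$b^\top Ab\le u(2+2\eta-a).$$

Off this event, $b^\top Ab\le(u/\eta)\|W\|^2$ and $|a|\le\|W\|$. These contributions vanish in expectation by (R1). Consequently, $\mathbb E\,b^\top Ab\le u(\delta+2\eta)+o(1)$.

Let $d\to\infty$ and then $\eta\downarrow0$. We obtain

$$\liminf\frac{\mathcal K}d\ge\frac12\Big[\Big\langle\log\frac{2+u-y}{2-y}\Big\rangle-us\Big].$$

Choose $u=(1-s)^2/s$, so that $2+u-y=p_s(y)/s$. By (A1), the right side equals

$$\tfrac12\big[\tfrac{s^2}2-\log s-\tfrac12-(1-s)^2\big]=\psi(s).\qquad∎$$

### B.2 A family of encoders

**Lemma 7.** *Let $f:\mathbb R\to(0,\infty)$ be continuous, bounded, and bounded away from zero, with $\langle f\rangle=1$. Put $\alpha=\langle yf\rangle$ and $\beta=\langle y^2f\rangle-\alpha^2$. There are feasible representations with regret at most $2-\alpha+o(1)$ and rate at most $R_P+d\,\Xi(f)+o(d)$, where*

$$\Xi(f)=\frac12\Big[-\langle\log f\rangle-\frac{\alpha^2}2+\Big(\frac1t-1\Big)\beta+\log t\Big]+\frac{\kappa\alpha^2}4.$$

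*Proof.* Given $W$, draw $\zeta\sim\mathcal N(0,f(W))$ and set $x=\zeta/\|\zeta\|$. Using $\mathcal N(0,I_d)$ as a reference law for $\zeta$,

$$I(V;x)\le\tfrac12\mathbb E\operatorname{tr}\big(f(W)-I-\log f(W)\big)=-\tfrac d2\langle\log f\rangle+o(d).$$

For $k=0,1,2$, the variable $d^{-1}\zeta^\top W^k\zeta$ has conditional mean $d^{-1}\operatorname{tr}(W^kf(W))$ and conditional variance $O(\|W\|^{2k}/d)$. In (A2), it follows that $a\to\alpha$ and $\|b\|^2=x^\top W^2x-a^2\to\beta$ in probability. Both $|a|$ and $\|b\|$ are at most $\|W\|$, so the convergence also holds in every $L^p$ with $p<\infty$. This proves the regret claim. It also gives

$$e:=\mathbb E\|V'\|^2-(n-d)=d\big(1-\tfrac{\alpha^2}2-\beta\big)+o(d).$$

Next let $\tilde V'=(1-t)V'+\sqrt{t(1-t)}\,N$, with $N$ an independent standard normal vector, and put $Z=(x,\tilde V')$. Comparison with $\mathcal N(0,(1-t)I)$ gives

$$I(V;\tilde V'\mid x)\le\tfrac{n-d}2\log\tfrac1t+\tfrac{1-t}2e.$$

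For $t=1$, both sides are zero.

Reconstruct $(a,b,V')$ as $(\alpha,0,\tilde V')$. The expected squared error is $t(n-d)+t^2e+d\beta+o(d)$. Therefore

$$nq=-d+te+d\beta/t+o(d),$$

so $q\to0$ and $nq^2=O(1)$. Substituting into (A3),

$$\mathcal K\le\tfrac d2\big[-\langle\log f\rangle+\log t-\tfrac{\alpha^2}2-\beta+\beta/t\big]+o(d).$$

If $\kappa>0$, then $t=1$ and $nq=-d\alpha^2/2+o(d)$. Lemma 1(b) completes the proof. ∎

### B.3 The optimal profile

Suppose first that $\delta\le t$. Put $s=\delta/t$ and $r=s-\delta\in[0,1)$. For $\theta\in(0,1)$, define on $[-2,2]$

$$f_\theta=\frac\delta{p_\theta p_r}+k_\theta.$$

The first term has mass $\delta/(1-\theta r)\le\delta/(1-r)\le1$. Choose $k_\theta\ge0$ continuous and supported in $[1+\theta,2]$ so that $\langle f_\theta\rangle=1$. Extend $f_\theta$ continuously by constants outside $[-2,2]$.

Since $p_\theta\ge\theta(2-y)$, dominated convergence and (A1) give, as $\theta\uparrow1$,

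$$\langle(2-y)f_\theta\rangle\to\delta,\qquad\langle(2-y)^2f_\theta\rangle\to\delta(2-r).$$

Thus $\alpha\to2-\delta$, $\beta\to\delta(2-s)$ and $(1/t-1)\beta\to r(2-s)$. Moreover,

$$-\langle\log f_\theta\rangle\le-\log\delta+\tfrac12(\theta^2+r^2).$$

Using $2-\delta=(2-s)+r$, the limit superior of the bracket in $\Xi(f_\theta)$ is at most

$$-\log s+\frac{1+r^2}2-\frac{(2-\delta)^2}2+r(2-s)=-\log s+\frac12-\frac{(2-s)^2}2=2\psi(s).$$

To meet the regret constraint exactly, use this construction at a level $\delta'<\delta$, with $\theta$ close to $1$. Let $d\to\infty$, then $\theta\uparrow1$, then $\delta'\uparrow\delta$.

Now suppose $\delta>t$. If $\kappa=0$, monotonicity gives $\Delta R_E(\delta)\le\Delta R_E(t)=o(d)$. If $\kappa>0$, then $t=1$. Take $f=1/p_\theta$ on $[-2,2]$, with $2-\delta<\theta<1$. By (A1), $\alpha=\theta$ and $\Xi(f)=\kappa\theta^2/4$. Let $\theta\downarrow2-\delta$. ∎

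## C Collapse Proofs

### C.1 Cycle statistics

For a symmetric matrix $M$, define

$$S_1=\frac{\operatorname{tr}M}{\sqrt2},\qquad S_2=\sum_{i<k}\Big(M_{ik}^2-\frac1d\Big),\qquad S_j=\frac1{\sqrt{2j}}\sum_{i_1,\dots,i_j\text{ distinct}}M_{i_1i_2}\cdots M_{i_ji_1}\quad(j\ge3).$$

Fix $J$ and $\theta\in(0,1)$. Put $S=(S_j)_{j\le J}$ and $\mu=(\theta^j/\sqrt{2j})_{j\le J}$. Let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$ and independent of all GOE matrices below. The next facts are standard in the literature cited in Section 6. We prove them in our normalization.

**Lemma 8.** *As $d\to\infty$, the following hold.*

*(a) Let $M_1,\dots,M_k$ be GOE matrices that are fixed linear combinations of independent GOE matrices, with entrywise correlations $c_{il}$. The variables $S_j(M_i)$ converge jointly to centered Gaussians. The limiting covariance of $S_j(M_i)$ and $S_{j'}(M_l)$ is $\mathbf 1\{j=j'\}c_{il}^{\,j}$.*

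*(b) For $W_0\sim\gamma$, we have $S(W_0+\theta\xi\xi^\top)-S(W_0)\to\mu$ in $L^2$.*

*(c) The density $L$ of $W_0+\theta\xi\xi^\top$ relative to $\gamma$ satisfies $\mathbb E_\gamma L^2\to\Lambda:=(1-\theta^2)^{-1/2}$.*

*Proof.* (a) Each $S_j(M_i)$ lies in the $j$th Wiener chaos and has variance tending to $1$. Orthogonality of Hermite polynomials gives the covariances. By the Peccati–Tudor theorem (17), a vector with entries in fixed chaoses and convergent covariance is asymptotically Gaussian if each entry is.

For $j=1,2$, the ordinary central limit theorem applies. For $j\ge3$, expand a moment of $S_j$ over tuples of cycles. A tuple contributes only if each of its edges occurs at least twice. A connected component formed by $m$ cycles then has $v$ vertices and $e$ distinct edges with $v\le e\le mj/2$. It contributes $O(d^{v-mj/2})$. Equality $v=mj/2$ forces the component to be a single cycle used twice. Only pairings survive, which gives the Gaussian moments.

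(b) Conjugating by a diagonal sign matrix, assume that all entries of $\xi$ are positive. The spike then adds $\theta/d$ to every entry. The cases $j=1,2$ follow by direct expansion.

For $j\ge3$, the term containing only spike factors tends to $\mu_j$. Consider a mixed term whose $m$ noise edges form $k\ge1$ paths. These paths use $m+k$ vertices. Summing over the other vertices leaves a coefficient $O(d^{j-m-k}d^{-(j-m)})=O(d^{-k})$. The remaining sum over path labels has second moment $O(d^{m+k}d^{-m})=O(d^k)$. The mixed term therefore has second moment $O(d^{-k})$.

(c) Gaussian integration gives $\mathbb E_\gamma L^2=\mathbb E\exp\big(\theta^2d(\xi^\top\xi')^2/2\big)$, where $\xi'$ is an independent copy of $\xi$. The variable $\sqrt d\,\xi^\top\xi'$ is asymptotically standard normal and is sub-Gaussian with variance proxy $1$. Since $\theta<1$, the exponentials are uniformly integrable. ∎

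### C.2 Proof of Lemma 4

Let $G_0$ and $G$ be independent GOE matrices, and set

$$Z=\theta\xi\xi^\top+\rho G_0,\qquad W_0=\rho G_0+\sqrt t\,G,\qquad W=Z+\sqrt t\,G=W_0+\theta\xi\xi^\top.$$

We will reweight the law of $G_0$. Unsubscripted expectations refer to the law before reweighting.

*Step 1: the weight.* For $m\in\mathbb R^J$, write $e_m(z)=\exp(m^\top z-|m|^2/2)$. Let $X,X'$ be jointly Gaussian standard normal vectors in $\mathbb R^J$, with cross-covariance $\operatorname{diag}(\rho^j)$. Put $\nu_j=\mu_j/\rho^j$. For $K>1$, define

$$h_K=\min(K,e_{-\nu}),\qquad g_K(z)=\mathbb E[h_K(X')\mid X=z].$$

Both functions are bounded and continuous. Gaussian integration shows that $g_K\uparrow e_{-\mu}$ as $K\to\infty$. Equivalently,

$$g_K(z-\mu)\uparrow1/e_\mu(z).\tag{C1}$$

Give $G_0$ the density $h_K(S(G_0))/c_d$ relative to $\gamma$, where $c_d$ is the normalizing constant. By Lemma 8(a), $c_d\to\mathbb Eh_K(X')\in(0,1)$. The density is thus bounded uniformly in large $d$. Hence $Z$ remains square-integrable, and (R2) still gives $\ell(Z)\to\theta+\rho^2/\theta$. The matrix $G$ remains GOE and independent of $Z$.

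After reweighting, the density of $W$ relative to $\gamma$ is

$$L_1=c_d^{-1}\,L\cdot\mathbb E[h_K(S(G_0))\mid W].$$

*Step 2: passing the weight through the noise.* Let $G_0'$ be a conditionally independent copy of $G_0$ given $W_0$. Then

$$\mathbb E\big(\mathbb E[h_K(S(G_0))\mid W_0]-g_K(S(W_0))\big)^2=\mathbb E\prod_{M\in\{G_0,G_0'\}}\big(h_K(S(M))-g_K(S(W_0))\big).$$

Each of $G_0,G_0'$ has correlation $\rho$ with $W_0$, and their mutual correlation is $\rho^2$. By Lemma 8(a), the triple $(S(W_0),S(G_0),S(G_0'))$ converges to $(X,X',X'')$, where $X',X''$ are conditionally independent copies given $X$. The right side therefore tends to zero.

By Lemma 8(b), $g_K(S(W_0))-g_K(S(W)-\mu)\to0$ in $L^1$. The vector $\xi$ is independent of $(G_0,W_0)$, and $W$ is a function of $(W_0,\xi)$. Conditioning on $W$ now gives

$$\mathbb E_\gamma\big|c_dL_1-L\,g_K(S-\mu)\big|\to0.\tag{C2}$$

*Step 3: cancellation.* Put $\phi_K=\min(K,e_\mu)$. By Lemma 8 and the identity $\mathbb E\phi_K(X+\mu)=\mathbb E[\phi_K(X)e_\mu(X)]$,

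$$\mathbb E_\gamma\big(L-\phi_K(S)\big)^2\to\varepsilon_{J,K}:=\Lambda-e^{|\mu|^2}+\mathbb E\big(e_\mu(X)-\phi_K(X)\big)^2.$$

Since $\sum_{j\ge1}\theta^{2j}/(2j)=\log\Lambda$, we have $e^{|\mu|^2}\uparrow\Lambda$ as $J\to\infty$. Also, (C1) gives $\mathbb Eg_K(X-\mu)^2\le e^{3|\mu|^2}\le\Lambda^3$.

The total variation distance to be bounded is $\mathbb E_\gamma(1-L_1)_+$. For large $d$ we have $c_d<1$, so $L_1\ge c_dL_1$. Then (C2) and Cauchy–Schwarz give

$$\limsup_{d\to\infty}\mathbb E_\gamma(1-L_1)_+\le\mathbb E\big(1-\phi_K(X)g_K(X-\mu)\big)_++\sqrt{\Lambda^3\varepsilon_{J,K}}.$$

By (C1), the right side tends to $\sqrt{\Lambda^3(\Lambda-e^{|\mu|^2})}$ as $K\to\infty$. Choose $J$, and then $K$, so that it is less than $\eta$. ∎

### C.3 Proof of Theorem 3

Here $\kappa=0$. Since $\theta+\rho^2/\theta\to2-t$ as $\theta\uparrow1$, we can choose $\theta\in(\rho,1)$ with

$$a_*:=\theta+\rho^2/\theta>2-\delta.$$

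Fix $\eta\in(0,1)$ small enough that $2-a_*+8\eta<\delta$.

Let $Q^1$ be the joint law of $(W,Z)=(Z_d+\sqrt t\,G,Z_d)$ from Lemma 4. Let $Q^0$ be the same construction with $Z_d$ replaced by $\rho$ times a GOE matrix, so that $Q^0_W=\gamma$. Put $Q=(1-\eta)Q^1+\eta Q^0$. Under all three laws, $W$ given $Z$ is distributed as $Z+\sqrt t\,G$.

Apply the kernel $Q_{Z|W}$ to the true source $W\sim\gamma$, and call the resulting joint law $P$. Use $Z$ itself as the reconstruction. It is square-integrable because $P\le Q/\eta$.

*Rate.* Write $L_1=dQ^1_W/d\gamma$. By convexity,

$$-\log\big((1-\eta)L_1+\eta\big)\le(1-L_1)_+\log\tfrac1\eta.$$

The chain rule, applied in both orders, gives

$$\mathcal K=\mathbb E_P\mathrm{KL}(P_{W|Z}\|Q_{W|Z})\le\mathrm{KL}(P\|Q)=\mathrm{KL}(\gamma\|Q_W)\le\eta\log\tfrac1\eta.$$

Lemma 1(c) then forces $q\to0$. Since $q-\log(1+q)\ge q^2/4$ near zero, it also gives $nq^2\le8\mathcal K$ for large $d$. By Lemma 1(b), appending a code for $U$ yields a feasible representation with excess rate at most $5\eta\log(1/\eta)$.

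*Regret.* Let $x$ be a top eigenvector of $Z$. Under $Q^1$, we have $x^\top Gx\sim\mathcal N(0,2/d)$, so

$$x^\top Wx=\ell(Z)+\sqrt t\,x^\top Gx\to a_*\quad\text{in probability}.$$

Furthermore, $\mathrm{TV}(P,Q^1)\le\mathrm{TV}(\gamma,Q_W)+\mathrm{TV}(Q,Q^1)\le2\eta$. Under $P$, the matrix $W$ is exactly GOE, and the pointwise regret is at most $2\|W\|$. By (R1), the expected regret is at most $2-a_*+8\eta+o(1)$, which is eventually below $\delta$.

Thus $\limsup_d\Delta R_E(\delta)\le5\eta\log(1/\eta)$. Let $\eta\downarrow0$. ∎

## D Boundary Proofs

### D.1 Proof of Proposition 5

Take feasible representations whose excess rates $\epsilon_k$ tend to zero. By Lemma 1(a), $\mathcal K\le\epsilon_k$. Let $N$ be an independent standard normal vector. Data processing and Pinsker's inequality show that the law of $\hat V_k+\sqrt t\,N$ converges to $\mathcal N(0,I_n)$ in total variation.

Dividing characteristic functions gives $\hat V_k\Rightarrow\mathcal N(0,\rho^2I_n)$. Since $\mathbb E\|\hat V_k\|^2\le n$ and $\ell$ is Lipschitz, $\mathbb E\ell(\hat W_k)\to\rho\,\mathbb E\ell(W)$. Gaussian test channels attain $R_P$, so the first claim follows.

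For $Z_0$, we have $\mathcal K=0$. Thus $W=\hat W+\sqrt t\,G$, where $G\sim\gamma$ is independent of $Z_0$, and $\mathbb E\ell(\hat W)=\rho\,\mathbb E\ell(W)$. Put $R=I(H;Z_1\mid Z_0)$. Then $I(G;Z_0,Z_1)\le R$.

A law with mean $m$ has KL divergence at least $\|m\|^2/2$ from the standard Gaussian. Hence

$$\tfrac d4\,\mathbb E\big\|\mathbb E[G\mid Z_0,Z_1]\big\|_F^2\le R.$$

Every selector $x(Z_0,Z_1)$ therefore satisfies

$$\mathbb E\,x^\top Wx\le\rho\,\mathbb E\ell(W)+2\sqrt{tR/d}.$$

Rearranging proves the second claim. ∎

### D.2 Proof of Corollary 6

For $0<\delta<t$, Theorem 2 gives $\Delta R_E(\delta)>\epsilon_d$ for large $d$, so $\mathrm{Reg}_d(\epsilon_d)\ge\delta$. For $\delta>t$, Theorem 3 gives $\Delta R_E(\delta)<\epsilon_d$ for large $d$, so $\mathrm{Reg}_d(\epsilon_d)\le\delta$. Hence $\mathrm{Reg}_d(\epsilon_d)\to t$.

By Proposition 5 and (R1), $\mathrm{Reg}_d(0)\to2-2\rho$. Finally, $2-2\rho-t=(1-\rho)^2$. ∎
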